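\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf The Likelihood Ratio Test for Network Brokerage\\ When Groups Are Unobserved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brokerage in a network can be tested by comparing the degree-corrected block model with a model in which every node has its own propensity toward every group. For $n$ nodes in $K$ observed groups, Jahani, Eckles and Pentland showed that the null expectation of the log-likelihood ratio is asymptotically $(K-1)(n-K)$ when degrees diverge. We extend this theorem to networks in which any set $U$ of group labels is missing and must be estimated, and we determine its error. For average degree of order $d\to\infty$, under conditions that allow heavy-tailed degrees, the expectation exceeds $(K-1)(n-K)$ by a term of exact order $(n/d)\log^2(e+d|U|/n)$. When $d|U|/n\to\infty$ we also find the leading constant. With all labels missing, the chi-squared test has the correct asymptotic size if and only if $d\gg\sqrt n\log^2n$, compared with $d\gg\sqrt n$ for observed groups. The reason is that maximum likelihood in the larger model misplaces on the order of $n\log d/d$ nodes, even in dense networks where the smaller model recovers every label.
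\end{abstract}

\section{Introduction}

Two communities can be joined by many ties and still exchange little information if a few people hold most of those ties. Such people are called brokers. To decide whether a network has more brokerage than chance would produce, one needs a model with brokers, a model without them, and the null distribution of a statistic that compares the two.

\citet{jahani} set up such a comparison. Their null is the degree-corrected stochastic block model (DCSBM) of \citet{karrer}. Their alternative, which we call the brokerage model, gives each node a separate propensity to link to and from each group. Their Theorem 1 says that if all expected node-to-group degrees diverge, then the log-likelihood ratio (LLR) has, to first order, the expectation
\[
\nu=(K-1)(n-K)
\]
predicted by counting parameters. The theorem gives no error term, and it requires the group of every node to be observed. In practice attributes are often missing, and in community detection none are observed. The likelihood ratio is then formed by maximizing each likelihood over the missing labels as well.

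One might expect this to make no difference once the network is dense enough for the labels to be recovered exactly. We show that it does. Let $\Lambda$ be the LLR when the labels in a set $U$ are missing, and let the average degree be of order $d$. Our main result, Theorem \ref{thm:main}, gives
\[
\E\Lambda-\nu\ \asymp\ \frac nd\,\log^2\!\Big(e+\frac{d|U|}{n}\Big)
\]
for $d\to\infty$ at any rate up to order $n$. The case $U=\emptyset$ is the setting of \citet{jahani}. At the other extreme, with no observed labels and a limiting distribution of node weights,
\[
\E\Lambda=\nu+(\kappa+o(1))\,\frac{n\log^2d}{d}
\]
for a constant $\kappa>0$ that we identify. So the first-order formula survives the loss of all labels, while the density needed for the chi-squared test rises by a factor of $\log^2n$.

The mechanism can be seen with two homophilous groups. Move a small set $S$ of nodes from the first group to the second. The brokerage model can still reproduce the true rate of every edge with at most one end in $S$, by treating the members of $S$ as brokers. Only the rates inside $S$ come out wrong, and they come out too low. If $S$ happens to contain very few edges, this error raises the likelihood. A random network has sets of order $n\log d/d$ nodes with no edges at all, and moving one of them gains order $n\log^2d/d$. Most of our work goes into showing that nothing else contributes at this order.

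In section \ref{sec:background} we review earlier work. In section \ref{sec:model} we define the models and study their likelihoods under a wrong labeling. In section \ref{sec:selection} we prove the main theorem and derive its consequences for testing. Three longer proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Group-Specific Propensities}
The brokerage model is a directed Poisson form of the popularity adjusted block model of \citet{sengupta}. Community recovery in that model has been studied by \citet{noroozi}, \citet{koo} and \citet{yuan}. \citet{bhadra} test it against the DCSBM with a spectral statistic calibrated by the bootstrap, and \citet{yanchenko} approach network model selection through universal inference. General goodness-of-fit tests for the DCSBM with estimated labels are given by \citet{zhang} and \citet{jin}. These tests use statistics other than the likelihood ratio maximized over labels. We are not aware of an earlier result on the null distribution of that ratio for this pair of models.

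\subsection{Likelihood Ratios with Latent Groups}
For the ordinary block model and the DCSBM, likelihood methods recover all labels once degrees grow faster than $\log n$ \citep{bickelchen,zhao}. For the ordinary model, inference can then proceed as if the labels were known \citep{bickel2013}. The closest work to ours is \citet{yan}, who test the ordinary block model against the DCSBM with latent groups. They assume that both fits concentrate on the same labeling, and they obtain a correction of order $n/d$ to the chi-squared mean, of the kind familiar from contingency tables \citep{williams}. We prove that the corresponding assumption is false when the DCSBM is tested against the brokerage model, and that its failure produces the dominant correction. This differs from the overfitting studied by \citet{wang}, since here both models have the correct number of groups.

\subsection{Extreme Subgraphs}
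Our constant comes from a search for small subgraphs with unusual edge densities. For the lower bound we adapt the method of \citet{frieze} for independent sets, which combines a weak second moment estimate with a concentration inequality. The formula for $\kappa$ has a constraint for every part of the subgraph, an idea that appears in the work of \citet{dolezal} on cliques in inhomogeneous random graphs.

\section{Model}\label{sec:model}

\subsection{Preliminary}
\textbf{Notation:} The nodes are $[n]=\{1,\dots,n\}$, and $A_{ij}$ is the number of edges from $i$ to $j$. For a matrix $Q$ and node sets $I,J$, we write $Q(I,J)=\sum_{i\in I,j\in J}Q_{ij}$. Square roots of matrices are entrywise and $\|\cdot\|$ is the Frobenius norm. A labeling $g\in[K]^n$ has groups $G_s=\{i:g_i=s\}$. The true labeling is $z$, with groups $Z_s$. An event holds with high probability (w.h.p.) if its probability tends to one.

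\medskip\noindent
\textbf{Poisson Deviance:} Let $D(a\|b)=a\log(a/b)-a+b$. We use the elementary bounds
\begin{equation}\label{eq:D}
(\sqrt a-\sqrt b)^2\le D(a\|b)\le \frac{(a-b)^2}{b},\qquad as\le D(a\|b)+b(e^s-1)\quad(s\in\mathbb R).
\end{equation}
If $X$ is Poisson with mean $\mu$, Chernoff's bound gives $\PP(D(X\|\mu)>x)\le2e^{-x}$. Hence
\begin{equation}\label{eq:mgf}
\E e^{tD(X\|\mu)}\le 2/(1-t)\qquad(0<t<1).
\end{equation}

\medskip\noindent
\textbf{Likelihood:} The $A_{ij}$, including self-loops, are independent Poisson variables with means $P_{ij}>0$. Up to a constant, the log-likelihood of a mean matrix $Q$ is $\ell(Q)=\sum_{i,j}(A_{ij}\log Q_{ij}-Q_{ij})$. A direct computation gives
\begin{equation}\label{eq:hell}
\E e^{(\ell(Q)-\ell(P))/2}=\exp\big(-\tfrac12\|\sqrt P-\sqrt Q\|^2\big).
\end{equation}

\subsection{Setup}
Given a labeling $g$, the DCSBM and the brokerage model are the sets of matrices
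\[
\cM_0(g):\ Q_{ij}=\theta^{\rm out}_i\theta^{\rm in}_j\omega_{g_ig_j},\qquad
\cM_1(g):\ Q_{ij}=\theta^{\rm out}_{i,g_j}\theta^{\rm in}_{j,g_i}\omega_{g_ig_j},
\]
with nonnegative parameters. Let $\ell_h(g)$ be the maximum of $\ell$ over $\cM_h(g)$. Let $U\subseteq[n]$ be a deterministic set of nodes whose labels are missing. Let $\cG$ be the set of labelings that agree with $z$ outside $U$, up to a renaming of the groups. Renaming does not affect $\ell_h$. The LLR and its version with all labels observed are
\[
\Lambda=\max_{g\in\cG}\ell_1(g)-\max_{g\in\cG}\ell_0(g),\qquad \hat\lambda=\ell_1(z)-\ell_0(z).
\]
The second is the statistic of \citet{jahani}. We work under the null throughout, and write
\[
P_{ij}=\frac dn\,x_iy_jw_{z_iz_j}.
\]
The quantities $d,x_i,y_i,z$ and $U$ may depend on $n$.

\begin{assumption}\label{ass}
The number $K\ge2$ and the matrix $w$ are fixed. The entries of $w$ are positive, and $w_{rr}w_{ss}\ne w_{rs}w_{sr}$ for $r\ne s$. We have $d\to\infty$, and for a fixed $c_0>0$,
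\[
d\le \frac n{c_0},\quad |Z_r|\ge c_0n,\quad x_i\ge c_0,\quad c_0\le \frac{y_i}{x_i}\le \frac1{c_0},\quad
\sum_{i}x_i\le \frac n{c_0},\quad \sum_{i\in U}x_i\le \frac{|U|}{c_0}.
\]
\end{assumption}

This assumption is in force from now on. The expected degrees of node $i$ to and from each group are of order $d_i:=dx_i$, so $d\to\infty$ is exactly the density condition of \citet{jahani}. Only averages of the weights are bounded above, which allows power laws with finite mean. The condition on $w$ holds whenever the groups are homophilous. If it fails for $r$ and $s$, every repartition of $Z_r\cup Z_s$ fits $P$ exactly in the brokerage model.

Constants $c,C>0$ may change from line to line. They depend only on $K,w,c_0$ unless we say otherwise, and inequalities are for large $n$. The three scales of the problem are
\[
L=\log\Big(e+\frac{d|U|}n\Big),\qquad m=\frac{nL}d,\qquad N=\frac{nL^2}d .
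\]
Note that $L=o(d)$, $N=o(n)$ and $N=mL=m^2d/n$.

The maximum likelihood fits have closed forms. For $i\in G_s$ and $j\in G_t$, put
\[
(\Pi_1^gQ)_{ij}=\frac{Q(i,G_t)\,Q(G_s,j)}{Q(G_s,G_t)},\qquad
(\Pi_0^gQ)_{ij}=\frac{Q(i,[n])\,Q([n],j)\,Q(G_s,G_t)}{Q(G_s,[n])\,Q([n],G_t)},
\]
with $0/0=0$. The map $\Pi_h^g$ preserves the totals that appear in its formula and fixes every member of $\cM_h(g)$. The fitted matrix is $\Pi_h^gA$. Write $D_Q(I,J)=D(A(I,J)\|Q(I,J))$, taken as zero if a set is empty, and define
\begin{align*}
R(g;Q)&=\sum_{i,t}\big[D_Q(i,G_t)+D_Q(G_t,i)\big],& B(g;Q)&=\sum_{s,t}D_Q(G_s,G_t),\\
R_+(Q)&=\sum_i\big[D_Q(i,[n])+D_Q([n],i)\big],& B_+(g;Q)&=\sum_s\big[D_Q(G_s,[n])+D_Q([n],G_s)\big].
\end{align*}
Substituting the closed forms gives, for $Q$ with positive entries,
\begin{align}
\ell_1(g)-\ell(Q)&=R(g;Q)-B(g;Q)&&\text{if }Q\in\cM_1(g),\label{eq:id1}\\
\ell_0(g)-\ell(Q)&=R_+(Q)+B(g;Q)-B_+(g;Q)&&\text{if }Q\in\cM_0(g).\label{eq:id0}
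\end{align}
By the log-sum inequality $0\le B_+\le2B$, so $|B-B_+|\le B$.

\subsection{Likelihood Under a Wrong Labeling}
The set of nodes \emph{moved} by $g$, their number and their weight are
\[
S(g)=\{i:g_i\ne z_i\},\qquad k(g)=|S(g)|,\qquad v(g)=\sum_{i\in S(g)}x_i .
\]
We often write just $S,k,v$. Note that $k\le Cv\le Cn$. Call $g$ \emph{aligned} if no renaming of its groups decreases $v$. Let $\hat g_h$ be any aligned maximizer of $\ell_h$ over $\cG$, and let $\Gamma_h=\ell_h(\hat g_h)-\ell_h(z)\ge0$. Then
\begin{equation}\label{eq:decomp}
\Lambda=\hat\lambda+\Gamma_1-\Gamma_0 .
\end{equation}
A \emph{remainder} is a nonnegative random variable that does not depend on $g$ and has expectation $O(n/d)$. We denote remainders by $\Xi$, which may also change from line to line. Constants are remainders, because $d=O(n)$. If $L\to\infty$, then $\E\Xi=o(N)$.

\begin{lemma}\label{lem:union}
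Let $\cG'$ be a family of labelings with at most $K!$ distinct restrictions to $[n]\setminus U$, such as any subfamily of $\cG$. Suppose $\E e^{F(g)}\le1$ for each $g\in\cG'$. Then $F(g)\le k(g)L+\Xi$ for all $g\in\cG'$, where $\E\Xi^2\le C(n/d)^2$.
\end{lemma}
\begin{proof}
We have $\sum_{g\in\cG'}e^{-k(g)L}\le K!\,(1+Ke^{-L})^{|U|}\le K!\,e^{Kn/d}$. By Markov's inequality, $\max_g(F(g)-k(g)L)$ exceeds $Kn/d+x$ with probability at most $K!\,e^{-x}$.
\end{proof}

The next lemma shows how the two models differ. Moving nodes costs the DCSBM an amount linear in $v$, but it need only cost the brokerage model an amount quadratic in $v$.

\begin{lemma}\label{lem:sep}
Let $g$ be aligned. Then $\|\sqrt P-\sqrt Q\|^2\ge cv^2d/n$ for $Q\in\cM_1(g)$, and $\|\sqrt P-\sqrt Q\|^2\ge cvd$ for $Q\in\cM_0(g)$.
\end{lemma}
\begin{proof}
Let $X_{rs}$ be the sum of $x_i$ over $Z_r\cap G_s$, and let $\pi(s)$ maximize $X_{rs}$ over $r$. If $\pi$ is a bijection, then $\sum_s\sum_{u\ne\pi(s)}X_{us}=v(\pi\circ g)\ge v$. Otherwise some $u$ is outside the range of $\pi$, and $\sum_sX_{us}\ge cn\ge cv$. In both cases there are $s$ and $r\ne u$ with $X_{rs}\ge X_{us}\ge cv$.

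Restrict rows and columns to $G_s\cap(Z_r\cup Z_u)$. The nonzero singular values of this submatrix of $\sqrt P$ are those of
\[
\sqrt{\frac dn}\begin{pmatrix}\sqrt{X_{rs}}&0\\0&\sqrt{X_{us}}\end{pmatrix}
\begin{pmatrix}\sqrt{w_{rr}}&\sqrt{w_{ru}}\\ \sqrt{w_{ur}}&\sqrt{w_{uu}}\end{pmatrix}
\begin{pmatrix}\sqrt{Y_{rs}}&0\\0&\sqrt{Y_{us}}\end{pmatrix},
\]
where $Y_{rs},Y_{us}\ge cv$ are the corresponding sums of $y_i$. The middle matrix is invertible, so the squared second singular value is at least $cv^2d/n$. For $Q\in\cM_1(g)$ the same submatrix of $\sqrt Q$ has rank at most one, which proves the first claim. For $Q\in\cM_0(g)$ the rank is still at most one if we take all columns in $Z_r\cup Z_u$. The column weights are then at least $cn$, which proves the second.
\end{proof}

\begin{proposition}\label{prop:null}
$\E\Gamma_0\le Cne^{-cd}$ and $\PP(\hat g_0\ne z)\le Cne^{-cd}$.
\end{proposition}
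\begin{proof}
Let $g\ne z$ be aligned and let $Q=\Pi_0^gP$. Then $R_+(Q)=R_+(P)$ and $B(g;Q)=B(g;P)$, so \eqref{eq:id0} gives
\[
\ell_0(g)-\ell_0(z)\le[\ell(Q)-\ell(P)]+B(g;P)+B(z;P).
\]
Each $B$ is a sum of at most $K^2$ independent deviances. H\"older's inequality, \eqref{eq:mgf}, \eqref{eq:hell} and Lemma \ref{lem:sep} yield
\begin{equation}\label{eq:nullmgf}
\E e^{(\ell_0(g)-\ell_0(z))/6}\le Ce^{-cvd}\le e^{-c'kd}
\end{equation}
for some $c'>0$. The sum of these bounds over $g\ne z$ is at most $\exp(Kne^{-c'd})-1$. Jensen's inequality gives the first claim and Markov's inequality gives the second.
\end{proof}

For the brokerage model we use the explicit matrix
\[
P^g_{ij}=\frac dn\,\frac{(x_iw_{z_ig_j})(y_jw_{g_iz_j})}{w_{g_ig_j}}=P_{ij}\gamma_{ij},\qquad
\gamma_{ij}=\frac{w_{z_ig_j}\,w_{g_iz_j}}{w_{g_ig_j}\,w_{z_iz_j}}.
\]
It belongs to $\cM_1(g)$, and $\gamma_{ij}=1$ unless both $i$ and $j$ are moved. Therefore
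\[
W(g):=\ell(P^g)-\ell(P)=\sum_{i,j\in S(g)}\big[A_{ij}\log\gamma_{ij}-P_{ij}(\gamma_{ij}-1)\big]
\]
depends only on the edges among the moved nodes. Relabeling also changes the estimates of all $2nK$ node parameters. The following lemma shows that this has a smaller effect, uniformly in $g$ and however slowly $d$ grows. It is proved in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
For every $\eta>0$ there are $\varepsilon_0>0$ and a remainder $\Xi$ such that, for all $g\in\cG$ with $v(g)\le\varepsilon_0n$,
\[
|\ell_1(g)-\ell_1(z)-W(g)|\le\eta\,(v^2d/n+kL)+\Xi .
\]
\end{lemma}

For $M>0$, let $W^*_M=\max\{W(g):g\in\cG,\ v(g)\le Mm\}$.

\begin{proposition}\label{prop:global}
For all aligned $g\in\cG$,
\begin{equation}\label{eq:global}
\ell_1(g)-\ell_1(z)\le-cv^2d/n+CkL+\Xi .
\end{equation}
In particular $\Gamma_1\le CN+\Xi$. If $L\to\infty$, then for every sufficiently large fixed $M$ we have $v(\hat g_1)\le Mm$ w.h.p. and $\Gamma_1=W_M^*+o_P(N)$.
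\end{proposition}
\begin{proof}
By \eqref{eq:hell} and Lemmas \ref{lem:union} and \ref{lem:sep}, $W(g)\le-cv^2d/n+2kL+\Xi$. Lemma \ref{lem:local} with a small $\eta$ then gives \eqref{eq:global} for $v\le\varepsilon_0n$.

For $v>\varepsilon_0n$, take $Q=\Pi_1^gP$. Since $\ell_1(z)\ge\ell(P)$, identity \eqref{eq:id1} gives
\[
\ell_1(g)-\ell_1(z)\le[\ell(Q)-\ell(P)]+R(g;P).
\]
The outgoing and incoming halves of $R(g;P)$ are each sums of at most $nK$ independent deviances. By H\"older's inequality as before, $\E e^{(\ell_1(g)-\ell_1(z))/6}\le\exp(Cn-cv^2d/n)$. The term $Cn$ is absorbed because $v>\varepsilon_0n$ and $d\to\infty$. Lemma \ref{lem:union} again gives \eqref{eq:global}.

With $u=v/m$, the right side of \eqref{eq:global} is at most $N(Cu-cu^2)+\Xi$. This bounds $\Gamma_1$. If $L\to\infty$, then $\Xi=o_P(N)$, so $\Gamma_1\ge0$ forces $v(\hat g_1)\le Mm$ w.h.p. For $v\le Mm=o(n)$, the error in Lemma \ref{lem:local} is at most $\eta(M^2+CM)N+o_P(N)$, and $\eta$ is arbitrary.
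\end{proof}

\section{Model Selection}\label{sec:selection}

\subsection{Asymptotic Normality with Observed Groups}
We first record what we need about $\hat\lambda$. The expansion of the mean is of classical type \citep{williams,yan}, and asymptotic normality is argued by \citet{jahani}. We include a proof that accounts for the dependence between incoming and outgoing degrees.

\begin{proposition}\label{prop:observed}
$\E\hat\lambda-\nu\asymp n/d$, and $(\hat\lambda-\E\hat\lambda)/\sqrt\nu$ converges in distribution to $\mathcal N(0,1)$.
\end{proposition}
\begin{proof}
By \eqref{eq:id1} and \eqref{eq:id0},
\begin{equation}\label{eq:lam}
\hat\lambda=R(z;P)-R_+(P)-2B(z;P)+B_+(z;P).
\end{equation}
Uniformly in $u\ge-1$, we have $D(1+u\|1)=\frac{u^2}2-\frac{u^3}6+\frac{u^4}{12}-\frac{u^5}{20}+O(u^6)$. For $X$ Poisson with mean $\mu\ge1$, the central moments of $X$ then give
\[
\E D(X\|\mu)=\frac12+\frac1{12\mu}+O(\mu^{-2}),\qquad
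\E\Big(D(X\|\mu)-\frac{(X-\mu)^2}{2\mu}\Big)^2=O(\mu^{-1}).
\]
In \eqref{eq:lam} the terms $\frac12$ add up to $nK-n-K^2+K=\nu$. At the next order, row $i$ contributes $\frac1{12}[\sum_tP(i,Z_t)^{-1}-P(i,[n])^{-1}]\asymp1/d_i$, and likewise for columns. The rest is $O(n/d^2+1/(nd))$. Since $\sum_i1/x_i\asymp n$, the first claim follows.

Replace each deviance in \eqref{eq:lam} by its quadratic approximation, and call the result $\mathcal Q(A-P)$. Its mean is $\nu$. The terms fall into a bounded number of families of independent variables, so $\hat\lambda-\mathcal Q(A-P)$ has variance $O(n/d)$. It remains to treat $\mathcal Q$.

Suppose first that $\xi$ has independent $\mathcal N(0,P_{ij})$ entries. Since $P$ has product form on each block, the quadratic versions of \eqref{eq:id1} and \eqref{eq:id0} are half the squared norms of orthogonal projections of $(\xi_{ij}/\sqrt{P_{ij}})$. The two subspaces are nested and have dimensions $2nK-K^2$ and $2n-2K+K^2$. Hence $2\mathcal Q(\xi)\sim\chi^2_{2\nu}$.

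Now use Lindeberg's interpolation. Let $\xi(\tau)_{ij}$ be a centered Poisson variable of variance $\tau P_{ij}$ plus an independent $\mathcal N(0,(1-\tau)P_{ij})$ variable. Let $h=f((\mathcal Q-\nu)/\sqrt\nu)$, where $f$ has three bounded derivatives. Then
\[
\frac{\mathrm d}{\mathrm d\tau}\E h(\xi(\tau))=\sum_{i,j}P_{ij}\,\E\big[h(\cdot+e_{ij})-h-\partial_{ij}h-\tfrac12\partial_{ij}^2h\big](\xi(\tau)).
\]
Along the unit segment in direction $e_{ij}$, we have $\E|\partial_{ij}\mathcal Q|^3\le C\min(d_i,d_j)^{-3/2}$ and $|\partial^2_{ij}\mathcal Q|\le C\min(d_i,d_j)^{-1}$. By Taylor's theorem the derivative is at most $C_fn^{-1}\sum_{i,j}P_{ij}(d_i^{-3/2}+d_j^{-3/2})=O(d^{-1/2})$ in absolute value. So the Poisson and Gaussian forms have the same normal limit.
\end{proof}

\noindent\textit{Remark 1.} The expansion of the mean does not need Assumption \ref{ass}. For any DCSBM whose expected node-to-group degrees are all at least $\mu_*\ge1$, it gives $|\E\hat\lambda-\nu|\le CnK/\mu_*$ with an absolute constant.

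\subsection{The Gain from Relabeling}
The \emph{mark} of node $i$ is $(z_i,x_i,y_i)$. A point $(r,x,y)$ is \emph{abundant} if each of its neighborhoods contains the marks of a fraction of $U$ that stays bounded away from zero as $n\to\infty$. A \emph{move} $\alpha$ consists of a mark $(r_\alpha,x_\alpha,y_\alpha)$ and a destination group $s_\alpha\ne r_\alpha$. For two moves, put
\[
a_{\alpha\beta}=x_\alpha y_\beta w_{r_\alpha r_\beta},\qquad
\gamma_{\alpha\beta}=\frac{w_{r_\alpha s_\beta}\,w_{s_\alpha r_\beta}}{w_{s_\alpha s_\beta}\,w_{r_\alpha r_\beta}}.
\]
A \emph{configuration} is a finite list of moves with sizes $\sigma_\alpha\ge0$ and intensities $q_{\alpha\beta}\ge0$. It describes sets of $\sigma_\alpha m$ nodes whose edge densities are $q_{\alpha\beta}d/n$ in place of the expected $a_{\alpha\beta}d/n$. We call it \emph{feasible} if every sublist $J$ satisfies
\begin{equation}\label{eq:feas}
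I(J):=\sum_{\alpha,\beta\in J}\sigma_\alpha\sigma_\beta D(q_{\alpha\beta}\|a_{\alpha\beta})\ \le\ \sigma(J):=\sum_{\alpha\in J}\sigma_\alpha .
\end{equation}
The left side measures how unlikely that part of the subgraph is, and the right side measures the number of places to look for it. The \emph{value} of the configuration is
\[
V=\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta\big[q_{\alpha\beta}\log\gamma_{\alpha\beta}-a_{\alpha\beta}(\gamma_{\alpha\beta}-1)\big].
\]
For a set $\cS$ of marks, define
\begin{equation}\label{eq:kappa}
\kappa(\cS)=\sup\{V:\ \text{feasible configurations with marks in }\cS\}.
\end{equation}
The next two propositions are proved in Appendices \ref{app:lower} and \ref{app:upper}.

\begin{proposition}\label{prop:lower}
Let $L\to\infty$, and fix a feasible configuration with abundant marks and value $V$. Then $W_M^*\ge(V-o_P(1))N$ for every sufficiently large fixed $M$.
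\end{proposition}

\begin{proposition}\label{prop:upper}
Let $L\to\infty$, and suppose the marks of all nodes lie in a fixed set $\cS$ of abundant points. Then $W^*_M\le(\kappa(\cS)+o_P(1))N$ for every fixed $M$.
\end{proposition}

The condition on $\cS$ holds almost surely if, for example, the marks are an i.i.d.\ sequence with support $\cS$ and $U$ is a growing initial segment of the nodes. The support may be unbounded.

\subsection{Expectation of the Log-Likelihood Ratio}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] The null expectation of the LLR satisfies
\[
\E\Lambda-(K-1)(n-K)\ \asymp\ N=\frac nd\log^2\!\Big(e+\frac{d|U|}n\Big).
\]
In particular, $\E\Lambda/\nu\to1$.
\item[(b)] If $d|U|/n\to\infty$, then w.h.p.\ $cN\le\Lambda-\hat\lambda\le CN$, and the maximum likelihood labeling of the brokerage model misplaces between $cm$ and $Cm$ nodes.
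\item[(c)] If in addition the marks of all nodes lie in a fixed set $\cS$ of abundant points, then $0<\kappa(\cS)<\infty$ and $\E|(\Lambda-\hat\lambda)/N-\kappa(\cS)|\to0$. Consequently,
\[
\E\Lambda=(K-1)(n-K)+(\kappa(\cS)+o(1))\,\frac nd\log^2\!\Big(\frac{d|U|}n\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:null}, $\E\Gamma_0=o(n/d)$. So $\Gamma_0$ is negligible in \eqref{eq:decomp} for all three parts.

We begin with (b). At least half the nodes of $U$ have $x_i\le2/c_0$, and their marks lie in a fixed compact set. Every subsequence has a further subsequence along which the empirical distribution of these marks converges. Any point in the support of the limit is abundant along that subsequence. Take one move $\alpha$ with this mark, and write $a=a_{\alpha\alpha}$ and $\gamma=\gamma_{\alpha\alpha}$. The condition on $w$ says that $\gamma\ne1$. The choice $q=a\gamma$, $\sigma=1/D(a\gamma\|a)$ is feasible and has value $1/D(a\gamma\|a)\ge c$. This constant does not depend on the subsequence, so Propositions \ref{prop:global} and \ref{prop:lower} give $cN\le\Gamma_1\le CN$ w.h.p. By \eqref{eq:global}, $\Gamma_1\le Ck(\hat g_1)L+o_P(N)$, so $k(\hat g_1)\ge cm$ w.h.p. Also $k(\hat g_1)\le Cv(\hat g_1)\le Cm$ w.h.p. Since $m=o(n)$, any other naming of the groups misplaces more nodes.

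For (a), the upper bound follows from Propositions \ref{prop:global} and \ref{prop:observed}. For the lower bound it suffices to consider subsequences along which $L$ is bounded or tends to infinity. In the first case $N\asymp n/d$, and we use Proposition \ref{prop:observed} and $\Gamma_1\ge0$. In the second case the proof of (b) gives $\E\Gamma_1\ge cN$.

For (c), Propositions \ref{prop:global} and \ref{prop:lower} show that every feasible value is at most $C$. The one-move configuration has positive value, so $0<\kappa(\cS)<\infty$. Propositions \ref{prop:global}, \ref{prop:lower} and \ref{prop:upper} give $\Gamma_1/N\to\kappa(\cS)$ in probability. Since $0\le\Gamma_1/N\le C+\Xi/N$ and $\E\Xi/N\to0$, the convergence also holds in mean. Finally, $\E\hat\lambda-\nu=O(n/d)=o(N)$.
\end{proof}

\noindent\textit{Remark 2.} Take $U=[n]$ and $d\asymp n$. The DCSBM then recovers every label except with exponentially small probability, while the brokerage model misplaces on the order of $\log n$ nodes. There is no density in the range of Assumption \ref{ass} at which the two fits agree w.h.p.

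\medskip
For two symmetric homophilous groups, the constant reduces to a one-dimensional maximum. Let $F_t(\gamma)=1-t+t\gamma-\gamma^t$.

\begin{corollary}\label{cor:two}
Let $K=2$, $w_{11}=w_{22}=p$ and $w_{12}=w_{21}=p\sqrt\gamma$ with $0<\gamma<1$. Suppose $x=y$ on $\cS$, and let $x_*>0$ be the infimum of $x$ over $\cS$. Then
\[
\kappa(\cS)=\Big(4p\,x_*^2\max_{0<t<1}tF_t(\gamma)\Big)^{-1}.
\]
\end{corollary}
\begin{proof}
Fix $t\in(0,1)$ and write $\gamma=e^{-2h}$. Comparing power series gives $F_t(e^{2h})\ge t(1-t)(e^{2h}-1-2h)$. Differentiating in $h$ and using $\gamma^t\le1-t+t\gamma$ gives $F_t(e^{-2h})\le t(1-t)(e^{-2h}-1+2h)$. Since
\[
e^{-h}(e^{2h}-1-2h)-(e^{-2h}-1+2h)=2(1+e^{-h})(\sinh h-h)\ge0,
\]
we get $\sqrt\gamma F_t(1/\gamma)\ge F_t(\gamma)$. Two moves in the same direction have $\gamma_{\alpha\beta}=\gamma$, and two in opposite directions have $\gamma_{\alpha\beta}=1/\gamma$. In both cases $a_{\alpha\beta}F_t(\gamma_{\alpha\beta})\ge px_*^2F_t(\gamma)$. Apply the last bound of \eqref{eq:D} with $s=t\log\gamma_{\alpha\beta}$, and then \eqref{eq:feas} for the full list, of total size $\sigma$. This gives
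\[
tV\le\sigma-\sigma^2px_*^2F_t(\gamma)\le\big(4px_*^2F_t(\gamma)\big)^{-1}.
\]
For the converse, let $t$ maximize $tF_t(\gamma)$, so that $F_t+t\partial_tF_t=0$. Take one move with $a=px^2$, $q=a\gamma^t$ and $\sigma=1/(2aF_t)$. Then $D(q\|a)=a(F_t-t\partial_tF_t)=2aF_t$. So the configuration is feasible, and $tV=\sigma^2(D(q\|a)-aF_t)=1/(4aF_t)$. Now let $x\to x_*$.
\end{proof}

The constant is thus set by the least active nodes, and it diverges as homophily weakens ($\gamma\to1$).

\subsection{LLR Inference}
The chi-squared test at level $\alpha_0\in(0,1)$ rejects when $2\Lambda$ exceeds the $1-\alpha_0$ quantile of $\chi^2_{2\nu}$.

\begin{corollary}\label{cor:test}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] The null rejection probability of the chi-squared test tends to $\alpha_0$ if and only if $N=o(\sqrt n)$. It tends to one if $N/\sqrt n\to\infty$.
\item[(b)] In the setting of Theorem \ref{thm:main}(c), if $N/\sqrt\nu\to\tau<\infty$, then $(\Lambda-\nu)/\sqrt\nu$ converges in distribution to $\mathcal N(\kappa(\cS)\tau,1)$.
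\item[(c)] If $\Lambda$ is replaced by $\ell_1(\hat g_0)-\ell_0(\hat g_0)$, the rejection probability tends to $\alpha_0$ whenever $d/\sqrt n\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The critical value for $\Lambda$ is $\nu+(\Phi^{-1}(1-\alpha_0)+o(1))\sqrt\nu$, where $\Phi$ is the standard normal distribution function. Write
\[
\Lambda-\nu=(\hat\lambda-\E\hat\lambda)+\Theta,\qquad\Theta=\E\hat\lambda-\nu+\Gamma_1-\Gamma_0 .
\]
The first term divided by $\sqrt\nu$ is asymptotically standard normal, and $\Theta=O_P(N)$. Along any subsequence on which $L$ is bounded or tends to infinity, the proof of Theorem \ref{thm:main} shows that $\Theta/N$ exceeds a positive constant w.h.p. This proves (a). Part (b) follows from Theorem \ref{thm:main}(c). In (c) the statistic equals $\hat\lambda$ w.h.p.\ by Proposition \ref{prop:null}, and we apply (a) with $U=\emptyset$.
\end{proof}

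For $|U|=O(\sqrt n)$, the condition in (a) is $d\gg\sqrt n$. For $|U|\ge n^{1/2+\delta}$ with fixed $\delta>0$, it is $d\gg\sqrt n\log^2n$. In the latter case, when $\sqrt n\ll d\ll\sqrt n\log^2n$, the likelihood ratio test reports brokerage w.h.p.\ in a network that has none. Part (c) gives a remedy, which is to estimate the groups under the null and use them in both likelihoods.

\medskip\noindent\textit{Remark 3.} For $U=[n]$ one can instead sum over independent labels with unknown group proportions and then maximize over the parameters, as \citet{yan} do. The threshold is the same. Let $\bar\ell_h$ be this log-likelihood, and put $\psi(g)=\sum_s|G_s|\log(|G_s|/n)$. Then $|\psi(g)-\psi(z)|\le Ck$, and the count in Lemma \ref{lem:union} gives
\[
\max_g\,(\ell_h+\psi)(g)\ \le\ \bar\ell_h\ \le\ \max_{g\text{ aligned}}\big[(\ell_h+\psi)(g)+k(g)L\big]+O(n/d).
\]
By \eqref{eq:nullmgf} and Lemma \ref{lem:union}, $\bar\ell_0-\ell_0(z)-\psi(z)$ is a remainder. By \eqref{eq:global} and Theorem \ref{thm:main}(b), $\bar\ell_1-\ell_1(z)-\psi(z)$ lies between $cN$ and $CN$ w.h.p. So Corollary \ref{cor:test}(a) also holds for $\bar\ell_1-\bar\ell_0$.

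\section{Conclusion}
The value $(K-1)(n-K)$ found by \citet{jahani} remains the first-order null expectation of the LLR when any number of labels must be estimated, however slowly the degrees grow. The second-order term decides whether the test is valid, and it does depend on the missing labels. The brokerage model finds a small set of nodes with an unusual number of edges among them, puts them in the wrong group, and treats them as brokers. We have found the order of the size of this set and the leading constant in the likelihood it gains.

Our results concern Poisson edges, a fixed number of groups and the global maximum of the likelihood. A local search may find only part of the gain. We have not treated bounded degrees, where \eqref{eq:decomp} still holds but none of its terms need be negligible.

\begin{thebibliography}{99}
\bibitem[Bhadra et al.(2025)]{bhadra} Bhadra, S., Tang, M., and Sengupta, S. (2025). A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459.
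\bibitem[Bickel and Chen(2009)]{bickelchen} Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proceedings of the National Academy of Sciences}, 106:21068--21073.
\bibitem[Bickel et al.(2013)]{bickel2013} Bickel, P., Choi, D., Chang, X., and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Annals of Statistics}, 41:1922--1943.
\bibitem[Dole\v{z}al et al.(2017)]{dolezal} Dole\v{z}al, M., Hladk\'y, J., and M\'ath\'e, A. (2017). Cliques in dense inhomogeneous random graphs. \emph{Random Structures \& Algorithms}, 51. arXiv:1510.02335.
\bibitem[Frieze(1990)]{frieze} Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Mathematics}, 81:171--175.
\bibitem[Jahani et al.(2022)]{jahani} Jahani, E., Eckles, D., and Pentland, A. (2022). The network structure of unequal diffusion. arXiv:2210.11053.
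\bibitem[Jin et al.(2025)]{jin} Jin, J., Ke, Z. T., Tang, J., and Wang, J. (2025). Network goodness-of-fit for the block-model family. arXiv:2502.08609.
\bibitem[Karrer and Newman(2011)]{karrer} Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E}, 83:016107.
\bibitem[Klein and Rio(2005)]{klein} Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33:1060--1077.
\bibitem[Koo et al.(2021)]{koo} Koo, J., Tang, M., and Trosset, M. W. (2021). Popularity adjusted block models are generalized random dot product graphs. arXiv:2109.04010.
\bibitem[Noroozi et al.(2019)]{noroozi} Noroozi, M., Rimal, R., and Pensky, M. (2019). Estimation and clustering in popularity adjusted stochastic block model. arXiv:1902.00431.
\bibitem[Sengupta and Chen(2018)]{sengupta} Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. \emph{Journal of the Royal Statistical Society B}, 80:365--386.
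\bibitem[Wang and Bickel(2017)]{wang} Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. \emph{Annals of Statistics}, 45:500--528.
\bibitem[Williams(1976)]{williams} Williams, D. A. (1976). Improved likelihood ratio tests for complete contingency tables. \emph{Biometrika}, 63:33--37.
\bibitem[Yan et al.(2014)]{yan} Yan, X., Shalizi, C., Jensen, J. E., Krzakala, F., Moore, C., Zdeborov\'a, L., Zhang, P., and Zhu, Y. (2014). Model selection for degree-corrected block models. \emph{Journal of Statistical Mechanics}, P05007.
\bibitem[Yanchenko et al.(2026)]{yanchenko} Yanchenko, E., Williams, J. P., and Martin, R. (2026). Universal inference for model selection on networks. arXiv:2606.30981.
\bibitem[Yuan et al.(2025)]{yuan} Yuan, Q., Liu, B., Li, D., and Xue, L. (2025). Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224.
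\bibitem[Zhang and Amini(2023)]{zhang} Zhang, L. and Amini, A. A. (2023). Adjusted chi-square test for degree-corrected block models. \emph{Annals of Statistics}, 51. arXiv:2012.15047.
\bibitem[Zhao et al.(2012)]{zhao} Zhao, Y., Levina, E., and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. \emph{Annals of Statistics}, 40:2266--2292.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Effect of Refitting the Node Parameters}\label{app:local}
\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix a large $T\ge1$. Constants written $C_T$, and remainders, may depend on $T$. Put $\varepsilon=v/n\le\varepsilon_0$, where $\varepsilon_0\le1/T$ will be taken small depending on $T$. By \eqref{eq:id1},
\[
\ell_1(g)-\ell_1(z)-W(g)=[R(g;P^g)-R(z;P)]-B(g;P^g)+B(z;P).
\]

\medskip\noindent\textbf{Block terms.} The term $B(z;P)$ has bounded expectation, so it is a remainder. For small $\varepsilon_0$ we have $P^g(G_s,G_t)\ge cnd$. Also
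\[
(A-P^g)(G_s,G_t)=(A-P)(Z_s,Z_t)+\zeta(g)+O(v^2d/n),
\]
where $\zeta(g)$ is a linear form in $A-P$ with coefficients in $\{0,\pm1\}$, supported on pairs with a moved end. Thus $\log\E e^{\pm\tau\zeta(g)}\le C\tau^2vd$ for $0\le\tau\le1$. Lemma \ref{lem:union} with $\tau=\sqrt{L/d}$ gives $|\zeta(g)|\le Cv\sqrt{dL}+\Xi'\sqrt{d/L}$, with $\E\Xi'^2\le C(n/d)^2$. By \eqref{eq:D},
\[
0\le B(g;P^g)\le C\Big(\frac Ld+\varepsilon^2\Big)\frac{v^2d}n+\frac{C\,\Xi'^2}{n}+\frac C{nd}\sum_{s,t}(A-P)(Z_s,Z_t)^2
\le\frac CT\,\frac{v^2d}n+\Xi .
\]

\medskip\noindent\textbf{Irregular rows.} Rows and columns play symmetric roles. So it remains to fix $t$ and bound $|\sum_i\Delta_i|$, where
\[
\Delta_i=D_{P^g}(i,G_t)-D_P(i,Z_t).
\]
Both means $\mu_i=P(i,Z_t)$ and $\mu_i'=P^g(i,G_t)$ are of order $d_i$, and $b_i=\mu_i'-\mu_i=O(\varepsilon d_i)$. Let $\cF$ be generated by all the counts $A(i,Z_u)$, and put
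\[
r_i=\max_u\Big|\frac{A(i,Z_u)}{P(i,Z_u)}-1\Big|,\qquad H=\sum_id_ir_i^2 .
\]
Poisson fourth moments give $\E H^2\le Cn^2$. Call row $i$ regular if $r_i\le1/2$. For every $g$ under consideration, \eqref{eq:D} gives $|\Delta_i|\le C(A(i,[n])^2/d_i+d_i)$. By the Chernoff and Cauchy--Schwarz inequalities, this bound has expectation at most $Cd_ie^{-cd_i}\le C/d$ on the event $r_i>1/2$. So the irregular rows contribute a remainder. All sums over $i$ below run over regular rows.

\medskip\noindent\textbf{Expansion of a regular row.} Let $\rho_i=A(i,Z_t)/\mu_i\in[\frac12,\frac32]$ and $\delta_i=A(i,G_t)-A(i,Z_t)$. The definition of $D$ gives the identity
\begin{equation}\label{eq:row}
\Delta_i=\delta_i\log\rho_i-b_i(\rho_i-1)+D\big(A(i,G_t)\,\|\,\rho_i\mu_i'\big).
\end{equation}
The last term lies between $0$ and $C(\delta_i-\rho_ib_i)^2/d_i$.

Given $\cF$, all edges choose their heads independently, and an edge into $Z_u$ chooses $j\in Z_u$ with probability proportional to $y_j$. So $\delta_i$ is conditionally a sum of at most $Cd_i$ independent variables in $\{0,\pm1\}$, each nonzero with probability at most $C\varepsilon$. It follows that $\E[\delta_i\mid\cF]=\E\delta_i+O(\varepsilon d_ir_i)$. Moreover $b_i-\E\delta_i=(P^g-P)(i,G_t)$ vanishes for $i\notin S$ and is $O(\varepsilon d_i)$ for $i\in S$. With $\xi_i=\delta_i-\E[\delta_i\mid\cF]$, we obtain
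\[
\delta_i=b_i+\xi_i+O\big(\varepsilon d_i(r_i+\mathbf 1_{i\in S})\big).
\]
Substitute this in \eqref{eq:row} and use $\log\rho_i-(\rho_i-1)=O(r_i^2)$:
\[
|\Delta_i-\xi_i\log\rho_i|\le C\xi_i^2/d_i+C\varepsilon d_i\big(r_i^2+(r_i+\varepsilon)\mathbf 1_{i\in S}\big).
\]
Now $r_i+\varepsilon\le Tr_i^2+2/T$ and $\varepsilon\sum_{i\in S}d_i\le v^2d/n$. Hence
\begin{equation}\label{eq:rows}
\Big|\sum_i\Delta_i\Big|\le\Big|\sum_i\xi_i\log\rho_i\Big|+C\sum_i\frac{\xi_i^2}{d_i}+CT\varepsilon H+\frac CT\,\frac{v^2d}n .
\end{equation}

\medskip\noindent\textbf{The two random sums.} The $\xi_i$ are independent given $\cF$. Each is a sum of at most $Cd_i$ independent centered terms, bounded by $2$ and of variance at most $C\varepsilon$. So for all real $s$,
\begin{equation}\label{eq:ximgf}
\log\E[e^{s\xi_i}\mid\cF]\le Cd_i\min\big(\varepsilon s^2e^{2|s|},\,|s|\big).
\end{equation}
Taking $s=\pm T\log\rho_i$ shows that $\E\exp(\pm T\sum_i\xi_i\log\rho_i-C_T\varepsilon H)\le1$. By Lemma \ref{lem:union},
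\begin{equation}\label{eq:lin}
\Big|\sum_i\xi_i\log\rho_i\Big|\le C_T\varepsilon H+\frac{kL}T+\Xi .
\end{equation}

For the squares, let $Y$ be an independent standard normal variable and put $s=Y\sqrt{2T/d_i}$. Then $\E[e^{T\xi_i^2/d_i}\mid\cF]=\E[e^{s\xi_i}\mid\cF]$. Choose $s_0=s_0(T)$ so large that the right side of \eqref{eq:ximgf} is at most $Cd_is^2/s_0\le Y^2/4$ when $|s|>s_0$. When $|s|\le s_0$ it is at most $C_T\varepsilon Y^2$. Choose $\varepsilon_0$ so that $C_T\varepsilon_0\le1/4$. Then
\[
\E[e^{T\xi_i^2/d_i}\mid\cF]\le\E e^{C_T\varepsilon Y^2}+\E\Big[e^{Y^2/4};\,Y^2>\frac{s_0^2d_i}{2T}\Big]\le1+C_T(\varepsilon+1/d).
\]
Multiplying over $i$ and applying Lemma \ref{lem:union} gives
\begin{equation}\label{eq:quad}
\sum_i\frac{\xi_i^2}{d_i}\le C_Tv+\frac{kL}T+\Xi .
\end{equation}

By \eqref{eq:rows}, \eqref{eq:lin} and \eqref{eq:quad},
\[
\Big|\sum_i\Delta_i\Big|\le\frac CT\Big(\frac{v^2d}n+kL\Big)+C_Tv\Big(1+\frac Hn\Big)+\Xi .
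\]
The middle term is at most $v^2d/(nT)+C_T(n/d)(1+H/n)^2$, and the second of these terms is a remainder. Since $C$ does not depend on $T$, a large enough $T$ completes the proof.
\end{proof}

\subsection{Existence of a Profitable Set}\label{app:lower}
We use Theorem 1.1(c) and Corollary 1.1 of \citet{klein}. Let $X_1,\dots,X_h$ be independent. Let $Y$ be the supremum of $\sum_jf_j(X_j)$ over a countable class of tuples $(f_1,\dots,f_h)$, where each $f_j(X_j)$ is centered and lies in $[-1,1]$, and each sum has variance at most $s^2$. Then for $x>0$,
\begin{equation}\label{eq:KR}
\PP(Y\ge\E Y+x)\le\exp\Big(-\frac{x^2}{2s^2+4\E Y+3x}\Big),\qquad\operatorname{Var}Y\le s^2+2\E Y .
\end{equation}
These bounds also hold for a maximum of finitely many linear forms in $A-P$ with coefficients in $[-1,1]$. To see this, approximate each Poisson variable by a sum of Bernoulli variables and pass to the limit.

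\begin{proof}[Proof of Proposition \ref{prop:lower}]
Constants here may depend on the configuration. Discard moves of size zero. Moving $q$ slightly toward $a$ preserves feasibility, by convexity of $D$, so we may assume that all $q_{\alpha\beta}>0$. We also note that
\begin{equation}\label{eq:frac}
\sum_{\alpha,\beta}\tau_\alpha\tau_\beta D(q_{\alpha\beta}\|a_{\alpha\beta})\le\sum_\alpha\tau_\alpha\qquad\text{whenever }0\le\tau_\alpha\le\sigma_\alpha .
\end{equation}
Indeed, the difference of the two sides is convex in each coordinate, so it is largest at a corner of the box, where \eqref{eq:feas} applies.

\medskip\noindent\textbf{Candidates.} Let $b=\lfloor e^L/L^3\rfloor$. For each move $\alpha$ choose $\lfloor\sigma_\alpha m\rfloor$ cells of $b$ nodes in $U$, with all cells disjoint. This takes $O(mb)=o(|U|)$ nodes. By abundance, we can arrange that the marks in the cells of $\alpha$ converge uniformly to the mark of $\alpha$. Let $\cH\subseteq\cG$ consist of the labelings that move exactly one node from each cell, to the destination of its move. For large $M$, every $g\in\cH$ has $v\le Mm$.

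For a node $i$ in a cell of $\alpha$ and a node $j$ in a cell of $\beta$, put $u_{ij}=q_{\alpha\beta}/a_{\alpha\beta}$. For a set $X$ of nodes in the cells, let
\[
\cL(X)=\sum_{i,j\in X}\big[A_{ij}\log u_{ij}-P_{ij}(u_{ij}-1)\big].
\]
Let $\PP_g$ have density $e^{\cL(S(g))}$ with respect to $\PP$. Under $\PP_g$, the means $P_{ij}$ inside $S(g)$ are multiplied by $u_{ij}$. Fix $\delta\in(0,1)$ and define
\[
E_g=\{W(g)\ge(V-\delta)N\}\cap\{\cL(X)\le L|X|+\delta N\text{ for all }X\subseteq S(g)\}.
\]
Under $\PP_g$, $W(g)$ has mean $(V+o(1))N$ and variance $O(N)$. If $X\subseteq S(g)$ has $\tau_\alpha m$ nodes in the cells of $\alpha$, then by \eqref{eq:frac} the mean of $\cL(X)$ is
\[
N\sum_{\alpha,\beta}\tau_\alpha\tau_\beta D(q_{\alpha\beta}\|a_{\alpha\beta})+o(N)\le L|X|+o(N).
\]
The form $\cL(X)$ has bounded coefficients and variance $O(N)$. By Bernstein's inequality it exceeds its mean by $\delta N/2$ with probability at most $e^{-c\delta^2N}$. There are only $e^{O(m)}=e^{o(N)}$ subsets $X$, and $N\to\infty$. Hence $\PP_g(E_g)\to1$ uniformly on $\cH$.

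\medskip\noindent\textbf{Second moment.} Let $\mathcal Z=|\cH|^{-1}\sum_{g\in\cH}e^{\cL(S(g))}\mathbf 1_{E_g}$, so that $\E\mathcal Z\to1$. For $g,g'\in\cH$, let $X=S(g)\cap S(g')$. The variable $\exp(\cL(S(g))+\cL(S(g'))-\cL(X))$ is a likelihood ratio for the pairs in $S(g)^2\cup S(g')^2$, so its mean is one. On $E_g$ we have $\cL(X)\le L|X|+\delta N$. Therefore
\[
\E\big[e^{\cL(S(g))+\cL(S(g'))}\mathbf 1_{E_g}\big]\le e^{L|X|+\delta N}.
\]
Two independent uniform members of $\cH$ choose the same node in each cell independently with probability $1/b$. So
\[
\E\mathcal Z^2\le e^{\delta N}(1+e^L/b)^{Cm}=e^{\delta N+O(m\log L)}=e^{\delta N+o(N)}.
\]
By the Cauchy--Schwarz inequality,
\[
\PP\Big(\max_{g\in\cH}W(g)\ge(V-\delta)N\Big)\ge\PP(\mathcal Z>0)\ge e^{-2\delta N}.
\]

\medskip\noindent\textbf{Concentration.} Uniformly on $\cH$ we have $\E W(g)=(V_0+o(1))N$, where $V_0$ is the value of the configuration with $q$ replaced by $a$. Let $Y=\max_{g\in\cH}(W(g)-\E W(g))$. Then $\E Y\ge0$ and $\PP(Y\ge(V-V_0-2\delta)N)\ge e^{-2\delta N}$. The forms in this maximum have bounded coefficients and variance $O(N)$, so \eqref{eq:KR} applies after rescaling.

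Suppose $x=(V-V_0-2\delta)N-\E Y$ is positive. Then both $x$ and $\E Y$ are at most $CN$, and \eqref{eq:KR} gives $cx^2/N\le2\delta N$, with $c$ independent of $\delta$. Letting $\delta\to0$, we get $\liminf\E Y/N\ge V-V_0$. The variance bound in \eqref{eq:KR} and Chebyshev's inequality give $Y\ge(V-V_0-o_P(1))N$, which proves the claim.
\end{proof}

\subsection{Optimality of the Constant}\label{app:upper}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix a small $\delta>0$. Here $C$ may depend on $M$ but not on $\delta$. The functions $1/x$ and $\log(y/x)$ are bounded on $\cS$. So $\cS$ splits into finitely many classes, on each of which the group is constant and both functions vary by at most $\delta$. Choose a representative mark in each class, and consider the finite list of all moves with these marks.

\medskip\noindent\textbf{From a labeling to a configuration.} Let $g\in\cG$ have $v\le Mm$. Let $S_\alpha$ be the set of nodes in the class of $\alpha$ that $g$ sends to $s_\alpha$, and omit moves for which it is empty. Put
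\[
X_\alpha=\sum_{i\in S_\alpha}x_i,\qquad\sigma_\alpha=\frac{X_\alpha}{x_\alpha m},\qquad
q_{\alpha\beta}=a_{\alpha\beta}\,\frac{A(S_\alpha,S_\beta)}{P(S_\alpha,S_\beta)} .
\]
By the choice of classes,
\begin{equation}\label{eq:class}
P(S_\alpha,S_\beta)=N\rho_\beta\sigma_\alpha\sigma_\beta a_{\alpha\beta}\ \text{ with }|\log\rho_\beta|\le\delta,\qquad
|S_\alpha|\le m\sigma_\alpha+\delta X_\alpha .
\end{equation}
Since $\sum_\alpha\sigma_\alpha x_\alpha\le M$, both $\sum_\alpha\sigma_\alpha$ and $\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta a_{\alpha\beta}$ are at most $C$.

For a sublist $J$, let $g_J$ agree with $g$ on $\bigcup_{\alpha\in J}S_\alpha$ and with $z$ elsewhere. The sum $\sum_{\alpha,\beta\in J}D_P(S_\alpha,S_\beta)$ depends on $g$ only through $g_J$, and it has a bounded number of independent terms. Apply \eqref{eq:mgf} with $t=1-\delta$, and then Lemma \ref{lem:union} to the family $\{g_J:g\in\cG\}$. There are finitely many $J$, so for all $g$ and $J$ at once,
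\[
(1-\delta)\sum_{\alpha,\beta\in J}D_P(S_\alpha,S_\beta)\le L\sum_{\alpha\in J}|S_\alpha|+\Xi ,
\]
where the remainder depends on $\delta$. By \eqref{eq:class} and the homogeneity of $D$, w.h.p.\ every such $g$ satisfies
\begin{equation}\label{eq:almost}
I(J)\le\sigma(J)+\eta^2\quad\text{for all }J,\qquad\text{where }\eta=C\sqrt\delta .
\end{equation}
On this event, the last bound of \eqref{eq:D} with $s=1$ gives $\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta q_{\alpha\beta}\le C$. The value $V$ of the configuration therefore satisfies $|V|\le C$, and \eqref{eq:class} gives $W(g)\le(V+C\delta)N$.

\medskip\noindent\textbf{Removing the slack.} It remains to show that \eqref{eq:almost} implies $V\le\kappa(\cS)+C\sqrt\eta$, with $C$ independent of the number of moves. Let $J_0$ maximize $f(J)=(1-\eta)I(J)-\sigma(J)$. Since $f(J_0)\ge f(\emptyset)=0$, we have $\eta I(J_0)\le I(J_0)-\sigma(J_0)\le\eta^2$. So $I(J_0)\le\eta$.

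Reset $q_{\alpha\beta}=a_{\alpha\beta}$ for $\alpha,\beta\in J_0$. By the first bound of \eqref{eq:D} and the Cauchy--Schwarz inequality, this changes the value by at most
\[
C\sum_{\alpha,\beta\in J_0}\sigma_\alpha\sigma_\beta|q_{\alpha\beta}-a_{\alpha\beta}|\le C\sqrt{I(J_0)}\le C\sqrt\eta .
\]
It replaces $I(J)$ by $I'(J)=I(J)-I(J\cap J_0)$. The terms of $I$ are nonnegative, so $f(J)+f(J_0)\le f(J\cup J_0)+f(J\cap J_0)$. By the choice of $J_0$,
\[
f(J)\le f(J\cap J_0)\le(1-\eta)I(J\cap J_0).
\]
This says that $(1-\eta)I'(J)\le\sigma(J)$ for every $J$. Multiplying all sizes by $1-\eta$ now gives a feasible configuration, and changes the value by at most $C\eta$.

Hence $W_M^*\le(\kappa(\cS)+C\delta^{1/4})N$ w.h.p., and $\delta$ is arbitrary.
\end{proof}

\end{document}
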